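# WHEN COUNTING VERIFIER CALLS COSTS MORE DATA: FIFTH-POWER BOUNDS FOR DRAFT HEADS WITH INDEPENDENT ANCHORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A draft head should reduce the verifier calls of a whole response, so it is natural to select and train heads on that count. We prove that this can waste a polynomial factor of data, even when the count is computed exactly. We assume proposal cap $K$, maximal-prefix commitment, unit call cost, and match probabilities that are i.i.d. across anchors and aperiodic. Our bounds are asymptotic in the response length. In this model, calls and the all-anchor local objective rank heads identically in the long run.

First, we compute the joint fluctuations of the call counts of two heads. Their difference is never less noisy than its local estimate. Second, we construct nearly tied heads for which every test based on their call counts needs $\Omega(K^5)$ times the data of the local comparison, and $\Omega(K^4)$ times for argmax heads. Third, both exponents are optimal for rowwise ordered heads with a fixed aperiodicity margin. Finally, in a one-parameter family where both objectives have the same population optimum, exact whole-response training has $\Omega(K^5)$ times the large-sample excess work of local training. The factor exceeds 70 at $K=4$.

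## 1 INTRODUCTION

In speculative decoding, one verifier call checks several drafted tokens, and the first mismatch determines the anchor of the next call (Leviathan et al., 2023; Cai et al., 2024). Anonymous (2026) shows that a uniformly better draft can move this anchor to a worse place. That paper recommends judging heads by whole-response work. Zhao & Cai (2026) train on expected decoding rounds directly and prove that block-local optimization can lose a constant factor. Both results concern the *bias* of local objectives.

Yet in the main experiment of Anonymous (2026), whole-response training beats an all-anchor local objective in none of eight comparisons. We ask how far the recommendation can be strengthened. Is whole-response work at least nearly as good a criterion on finite data?

Decoding visits about one anchor in $\mu$, where $\mu\le K+1$ is the mean advance per call. One might therefore expect counting calls to lose a factor $\mu$ in data. The loss can be much larger, because each changed restart also changes which later drafts are used. For i.i.d. aperiodic anchors and long responses, our contributions are:

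- We give the limiting covariance of the call counts of any two heads (Theorem 1). It implies a data penalty for every pair, greater than $\mu/2$ for tied argmax heads (Theorem 2).
- We prove worst-case penalties of $K^5/384$ for sampled heads and $K^4/48$ for argmax heads. They hold against every test of the call counts (Theorem 3).
- We prove upper bounds with the same exponents for tied, rowwise ordered heads with an aperiodicity margin. Without the ordering or the margin, no bound in $K$ exists (Theorem 4).
- We construct a training problem in which the exact minimizer of empirical work has at least $K^5/216$ times the large-sample excess work of the local solution (Theorem 5).

Whole-response work remains the right population criterion. These results limit what can be guaranteed for its empirical version.

## 2 Problem: Rows, Work and Two Estimates

**Rows and work.** We use the decoding loop of Anonymous (2026). A response has anchors $0,\dots,M-1$ and terminal position $M$. At anchor $a$, a head has a *survival row*
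$$1=A_{a,0}\ge A_{a,1}\ge\dots\ge A_{a,K}\ge0,$$
where $A_{a,k}$ is the probability that its first $k$ drafts match the target. At most $H_a=\min(K,M-a-1)$ drafts are used. Accepting $l$ of them moves the verifier to $a+l+1$.

The *work* $V$ is the expected number of calls given the rows, excluding prefill. It contains no proposal-sampling noise. The *local objective* is $L=\sum_a\sum_{k=1}^{H_a}A_{a,k}$. An *argmax head* has rows with entries in $\{0,1\}$.

**Independent anchors.** Each anchor has a state $Z_a$ that determines the rows of all heads, and the states are i.i.d. Expectations below are over states. Heads may depend on each other arbitrarily within a state.

For a generic row, define
$$A(x)=\sum_{k=0}^K A_kx^k,\qquad \bar A=\mathbb EA,\qquad S=A(1)-1,\qquad \mu=\bar A(1).$$
Subscripts $p,q$ name heads. We call a head *aperiodic* if its *margin* $\gamma=\min_{|x|=1}|\bar A(x)|$ is positive. Equivalently, its possible advances have greatest common divisor one.

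**Two estimates.** Long-run work per token is $1/\mu$, by Theorem 1. One can estimate $M/\mu$ by $V$, or by the local estimate
$$\widehat V=\frac{M^2}{M+L}.$$
Comparing two heads by $\widehat V$ is the same as comparing them by $L$.

**The row kernel.** Write $\oint$ for the average over the unit circle. For aperiodic heads, put
$$R_p=\frac{A_p}{\bar A_p}-1,\qquad \kappa_{pq}=\langle R_p,R_q\rangle=\mathbb E\oint R_p\overline{R_q}.\tag{1}$$
This number is real, since it is the expected inner product of two real coefficient sequences.

## 3 The Statistical Cost of Counting Calls

*Intuition.* A lucky row changes later restarts, and the rows at those restarts amplify the change. The amplification is a geometric series with ratio $\kappa$.

**Theorem 1 (Joint fluctuations).** *Let $p,q$ be aperiodic heads with independent anchors. Then $\mathbb EV_p=M/\mu_p+O(1)$. Also $\kappa_{pp}\le1-1/\mu_p$, with equality for argmax heads. As $M\to\infty$, the vector*
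$$M^{-1/2}\big(V_p-M/\mu_p,\;V_q-M/\mu_q\big)$$
*converges to a centered Gaussian with covariance*
$$\Sigma_{ij}=\frac{\operatorname{Cov}(S_i,S_j)}{\mu_i^2\mu_j^2}\,k_{ij},\qquad k_{ij}=\frac1{1-\kappa_{ij}},\qquad i,j\in\{p,q\}.\tag{2}$$
*The same limit holds for $(\widehat V_p,\widehat V_q)$ with every $k_{ij}$ replaced by one.*

*Proof sketch.* Dividing the Bellman recursion by the mean row gives an autoregression with centered random coefficients. Its second moments satisfy a scalar equation (Appendix A).

**The data ratio.** When the denominator is positive, define
$$\rho=\frac{\Sigma_{pp}+\Sigma_{qq}-2\Sigma_{pq}}{\operatorname{Var}(S_p/\mu_p^2-S_q/\mu_q^2)}.$$
This is the limiting variance of $V_p-V_q$ divided by that of $\widehat V_p-\widehat V_q$.

To interpret it, call a pair *tied* if $\mu_p=\mu_q$, and suppose $\sigma^2=\mathbb E(S_q-S_p)^2>0$. A *tie-breaking score* is a bounded function $h$ of the state with
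$$\mathbb Eh=0,\qquad \mathbb E[h(S_q-S_p)]=\sigma.$$
For fixed $t>0$, let $\mathbb P_\pm$ reweight the state law by $1\pm th/\sqrt M$. Head $q$ has lower long-run work under $\mathbb P_+$, and head $p$ under $\mathbb P_-$. Let $\Phi$ be the standard normal distribution function.

**Corollary 1 (Meaning of the ratio).** *Take a tied aperiodic pair with $\sigma>0$ and any tie-breaking score, and let $M\to\infty$. Choosing the larger $L$ on one response errs with limiting probability $\Phi(-t)$. Choosing the smaller total work on $N$ independent responses errs with limiting probability $\Phi(-t\sqrt{N/\rho})$.*

*Intuition.* The amplification cannot cancel between the two heads.

**Theorem 2 (A penalty for every pair).** *For aperiodic heads with independent anchors, whenever $\rho$ is defined,*
$$\rho\ge\frac1{1-\kappa_{pp}\kappa_{qq}}\ge1.$$
*For argmax heads this reads $\rho\ge\mu_p\mu_q/(\mu_p+\mu_q-1)$.*

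Appendix B gives the proof. For tied argmax heads the bound is $\mu^2/(2\mu-1)>\mu/2$.

**Beyond comparing totals.** A better test might use one head's work as a control variate, or exploit the exact digits of both numbers. Neither removes the worst-case loss.

Call a pair *$\gamma$-regular* if it meets three conditions:

1. It is tied, with $\sigma>0$.
2. Both margins are at least $\gamma>0$.
3. It is *rowwise ordered*: in each state, one survival row dominates the other. The dominating head may vary with the state.

*Intuition.* Suppose advances are spread over $1,\dots,K$. One extra accepted draft is used with probability about $1/K$ and then saves about $1/K$ calls. The two traces take about $K$ calls to merge, which adds variance of order $K$. This suggests a ratio $K\cdot K^2\cdot K$. Softening all drafts adds another factor $K$, since successive detours are compared with the same main trace.

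**Theorem 3 (Lower bound for every test of work).** *For every $K\ge2$ there are a $\frac13$-regular pair with independent anchors, a tie-breaking score and a number $\rho_*\ge K^5/384$ with the following property. Fix $t$ and $N$. Any test that observes only the exact values $(V_p,V_q)$ on $N$ independent responses has average error under $\mathbb P_\pm$ at least*
$$\Phi\big(-t\sqrt{N/\rho_*}\big)-o(1)\qquad(M\to\infty).$$
*The test may be randomized and may know both laws. The same statement holds for a pair of argmax heads with $\rho_*\ge K^4/48$. At $K=4$, the two values of $\rho_*$ can be taken above $31$ and $23$.*

Thus a test of work needs $\rho_*$ responses to match what the two numbers $L_p,L_q$ achieve on one.

*Proof sketch.* We compare a deterministic head with a slightly softened copy, or with a copy having rare one-token changes. Formula (2) is explicit for these pairs. Rare isolated drafts smooth the law of $(V_p,V_q)$, so the Gaussian limit holds in total variation (Appendix C).

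*Intuition.* For ordered rows, closeness of accepted lengths controls closeness of the entire rows.

**Theorem 4 (Matching upper bound).** *Every $\gamma$-regular pair with independent anchors satisfies*
$$\rho\le 24K\mu^4/\gamma^2.$$
*For argmax pairs, $\rho\le8K\mu^3/\gamma^2$. If either the ordering or the uniform margin is dropped, no such bound in $K$ exists, already at $K=4$.*

Appendix D gives the proof. Since $\mu\le K+1$, the worst-case data ratio of the best test of work, over $\frac13$-regular pairs, is $\Theta(K^5)$. For argmax pairs it is $\Theta(K^4)$.

## 4 Training on Whole-Response Work

**Removing the bias exactly.** Let $M$ be independent of the states, with $\Pr(M>n)=z^n$ and mean $\ell=1/(1-z)$. Appendix E shows that every head satisfies
$$\mathbb EV\cdot\mathbb E(M+L)=\ell^2.\tag{3}$$
The two population objectives therefore rank all heads identically, including end-of-response effects.

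**Two exact learners.** Given $N$ independent responses and a family of heads indexed by $\theta$, let $\hat\theta_{\rm work}$ minimize total work and let $\hat\theta_{\rm loc}$ maximize the total local objective. Both are global optima. Define the excess work
$$\mathcal E(\theta)=\mathbb EV_\theta-\min_{\theta'}\mathbb EV_{\theta'}.$$

*Intuition.* The work gradient mostly reflects where the training responses happened to restart, and an exact optimizer fits that noise.

**Theorem 5 (Excess work of exact training).** *For every $K\ge2$ there is a family with independent anchors and finite match logits affine in $\theta\in[-1,1]$ with the following property. For every sufficiently large mean length $\ell$, as $N\to\infty$,*
$$N\mathcal E(\hat\theta_{\rm work})\Rightarrow c_{\rm work}\chi_1^2,\qquad N\mathcal E(\hat\theta_{\rm loc})\Rightarrow c_{\rm loc}\chi_1^2,$$
*where $c_{\rm loc}>0$ and $c_{\rm work}/c_{\rm loc}\ge K^5/216$. At $K=4$, the ratio can be taken above $70$.*

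Both learners are scored by whole-response work, and the learner that optimizes it loses. Computing its gradient more accurately, or optimizing it more thoroughly, cannot close the gap.

## 5 Related Work

**Local and whole-response objectives.** The closest work is Anonymous (2026). We take from it the decoding loop, both objectives and the difference recursion used in Appendix A. Its gradient-estimation bounds concern one fixed response, whereas we study variation across responses. Zhao & Cai (2026) give a constant-factor population separation in favor of minimizing decoding rounds. Ours is a polynomial statistical separation in the opposite direction. Other recent work optimizes acceptance length directly (Wei et al., 2026; Zhang et al., 2026). We know of no earlier bound on the relative data requirements of the two objectives studied here.

**Pooling and end-to-end estimation.** It is known that exploiting correct structure can beat direct estimation. Temporal-difference estimates improve on Monte Carlo estimates (Grünewälder & Obermayer, 2011), especially for value differences (Cheikhi & Russo, 2023). Estimating before optimizing can beat end-to-end fitting in well-specified models (Hu et al., 2022; Elmachtoub et al., 2023). Our results follow this principle. The decoder-specific content is the two-head formula, the sharp exponents and the bound against every test.

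**Probabilistic tools.** Work is a quenched mean for a one-sided walk in a random environment. Fluctuations of such means were studied by Rassoul-Agha & Seppäläinen (2006), and we do not claim the one-head limit as new. For an argmax head it is the renewal central limit theorem. Our second-moment argument follows the theory of random-coefficient autoregressions (Nicholls & Quinn, 1982). The kernel $k$ is the Drury–Arveson kernel (Arveson, 1998). The smoothing step adapts Bernoulli-part extraction (Davis & McDonald, 1995).

## 6 Conclusion

With independent aperiodic anchors and long responses, comparing heads by verifier calls is never more efficient than comparing their local objectives. For regular pairs, the worst-case data penalty is $\Theta(K^5)$, or $\Theta(K^4)$ for argmax heads. Exact training can also suffer a fifth-power loss. A case for whole-response objectives must therefore show that the bias they remove outweighs the variance they add.

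## 7 Limitations

Real rows are dependent. The lower bounds persist in any larger class of distributions, but Theorems 1, 2 and 4 need independence, and local objectives can be biased without it.

The bounds are asymptotic. The smoothing in Theorem 3 uses rare patterns and may need extremely long responses. That theorem does not cover tests that inspect rows or full traces. Theorem 5 concerns a constructed family and totals over responses, whereas Anonymous (2026) normalizes each response by its length.

The extreme examples use nearly deterministic drafts and mean advance proportional to $K$. We ran no experiments and do not claim that this mechanism caused the earlier empirical result.

**Appendix roadmap.** Appendix A derives the fluctuation law. The universal penalty (B), the lower bound for tests (C), its converse (D) and the training separation (E) follow.

## A Joint Fluctuations of Work

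### A.1 The kernel

The advance from a row has generating function $P(x)=1-(1-x)A(x)$. Put $\phi=\mathbb EP$, so that $1-\phi=(1-x)\bar A$.

Since $|\phi(x)|<1$ for $|x|<1$, an aperiodic head has no zero of $\bar A$ in the closed unit disc. Hence the coefficients $w_j$ of $1/\bar A$ decay geometrically. So do the coefficients $R_j$ of $R$, uniformly over states. Also $R_0=0$, $\mathbb ER_j=0$, and
$$r:=R(1)=(S-\mathbb ES)/\mu.$$

**Lemma 1 (Kernel identity).** *If two aperiodic heads have the same mean row, then*
$$1-\kappa_{pq}=\frac1\mu+\oint\frac{1-\operatorname{Re}\mathbb E[P_p\overline{P_q}]}{|1-\phi|^2}.\tag{4}$$

*Proof.* We have $R=(\phi-P)/(1-\phi)$. Therefore
$$\kappa_{pq}=\oint\frac{\operatorname{Re}\mathbb E[P_p\overline{P_q}]-|\phi|^2}{|1-\phi|^2}.$$
Consider the rational function
$$G(x)=\frac{1+\phi(x)}{1-\phi(x)}-\frac1\mu\cdot\frac{1+x}{1-x}.$$
Its pole at one cancels, so it is analytic on the closed disc. On the circle, its real part is $(1-|\phi|^2)/|1-\phi|^2$. The average of this real part is $G(0)=1-1/\mu$. Subtracting gives (4). ∎

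On the circle $|P|\le1$, with equality for a deterministic row. Taking $q=p$ proves the claims about $\kappa_{pp}$. By Cauchy–Schwarz, $|\kappa_{pq}|\le\sqrt{\kappa_{pp}\kappa_{qq}}<1$ for every aperiodic pair.

### A.2 Proof of Theorem 1

**An autoregression.** Index anchors by remaining length $n=M-a$. Let $V_n$ be the remaining work, with $V_0=0$. Put $D_n=V_n-V_{n-1}$ for $n\ge1$, and $D_n=0$ otherwise. Summation by parts in the Bellman equation gives
$$\sum_{k=0}^KA_{n,k}D_{n-k}=1\qquad(n\ge1).$$
The zero convention accounts for the cap $H_a$.

Define $\xi_n=-\sum_{k\ge1}(A_{n,k}-\bar A_k)D_{n-k}$, which is zero for $n\le0$. Then $\sum_k\bar A_kD_{n-k}=1+\xi_n$ for $n\ge1$. Inverting this convolution gives
$$\xi_n=-\sum_{j=1}^{n-1}R_{n,j}(1+\xi_{n-j}),\qquad V=\sum_{n=1}^Mu_{M-n}(1+\xi_n),\tag{5}$$
where $u_s=w_0+\dots+w_s$ converges geometrically to $1/\mu$.

Each $R_{n,j}$ is centered and independent of states with smaller index. Thus the $\xi_n$ are martingale differences, and
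$$\mathbb EV=\sum_{s<M}u_s=M/\mu+O(1).$$

**Two elementary facts.** Extend the states to all $n\in\mathbb Z$. Let $f,f'$ be martingale difference sequences bounded in $L^2$. Let $Q_{n,j},Q'_{n,j}$ be functions of $Z_n$ that decay geometrically in $j$. Independence and orthogonality give
$$\mathbb E\Big[\sum_{j\ge1}Q_{n,j}f_{n-j}\sum_{j\ge1}Q'_{n,j}f'_{n-j}\Big]=\sum_{j\ge1}\mathbb E[Q_{n,j}Q'_{n,j}]\,\mathbb E[f_{n-j}f'_{n-j}].\tag{6}$$
Each of the two sums on the left is also orthogonal to every square-integrable function of $Z_n$.

Second, suppose $x_n$ is bounded for $n\le0$ and $x_n=y_n+\sum_{j\ge1}a_jx_{n-j}$ for $n\ge1$. If $a_j\ge0$, $\sum_j a_j=\kappa<1$ and $y_n\to y$, then
$$x_n\to y/(1-\kappa).\tag{7}$$
Indeed, $x_n$ is bounded by induction, and $\limsup|x_n-y/(1-\kappa)|$ is at most $\kappa$ times itself.

**The stationary solution.** Consider the Hilbert space of square-integrable martingale differences of the form $f_n=f(Z_n,Z_{n-1},\dots)$. By (6), the map $f\mapsto(\sum_jR_{n,j}f_{n-j})_n$ multiplies norms by $\sqrt{\kappa_{pp}}<1$. So this space contains a unique solution of
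$$\xi_n^*=-r_n-\sum_{j\ge1}R_{n,j}\xi^*_{n-j}.$$
Applying (6) to two heads gives
$$\mathbb E[\xi^*_p\xi^*_q]=\mathbb E[r_pr_q]+\kappa_{pq}\,\mathbb E[\xi^*_p\xi^*_q].\tag{8}$$

The errors $e_n=\mathbb E(\xi_n-\xi_n^*)^2$ satisfy
$$e_n=\mathbb E\Big(\sum_{j\ge n}R_j\Big)^2+\sum_{j\ge1}\mathbb E[R_j^2]\,e_{n-j}\qquad(n\ge1).$$
By (7), $e_n\to0$. Orthogonality in (5) now yields
$$V-\frac M\mu=\frac1\mu\sum_{n=1}^M\xi_n^*+o_{L^2}(\sqrt M).\tag{9}$$

Stationary ergodic square-integrable martingale differences obey the central limit theorem (Billingsley, 1961). Apply it to linear combinations of the sequences for $p$ and $q$. Equation (8) identifies the covariance as (2).

Finally, $L$ differs from the i.i.d. sum of accepted lengths by at most $K^2$. The delta method gives the limit for $\widehat V$. ∎

### A.3 Proof of Corollary 1

Under the reference law, the log likelihood ratio of $\mathbb P_\pm$ is
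$$\pm\frac{t}{\sqrt M}\sum_nh(Z_n)-\frac{t^2}2\mathbb Eh^2+o_P(1).$$
It is jointly asymptotically Gaussian with (9). Moreover, $\mathbb E[h(Z_n)\xi_n^*]=-\mathbb E[hS]/\mu$.

Le Cam's third lemma says that, under the reweighted law, a jointly Gaussian limit shifts by its covariance with the log likelihood ratio (van der Vaart, 1998, Example 6.7). Thus under $\mathbb P_\pm$,
$$\frac{(V_p-M/\mu,\;V_q-M/\mu)}{\sqrt M}\Rightarrow\mathcal N\Big(\mp\frac t{\mu^2}\big(\mathbb E[hS_p],\mathbb E[hS_q]\big),\ \Sigma\Big).\tag{10}$$
The difference of the two coordinates has mean $\pm t\sigma/\mu^2$ and variance $\rho\sigma^2/\mu^4$. Similarly, $(L_q-L_p)/\sqrt M\Rightarrow\mathcal N(\pm t\sigma,\sigma^2)$. Both error probabilities follow. ∎

## B A Penalty for Every Pair

*Proof of Theorem 2.* Put $\omega=\sqrt{\kappa_{pp}\kappa_{qq}}$ and $g=1/(1-\omega^2)$. The matrix $(k_{ij}-g)$ has diagonal entries
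$$g\,\frac{\kappa_{pp}(1-\kappa_{qq})}{1-\kappa_{pp}},\qquad g\,\frac{\kappa_{qq}(1-\kappa_{pp})}{1-\kappa_{qq}}.$$
They are nonnegative and have product $g^2\omega^2$.

Since $|\kappa_{pq}|\le\omega$, we have $g(1-\omega)\le k_{pq}\le g(1+\omega)$. So the off-diagonal entry has absolute value at most $g\omega$, and the matrix is positive semidefinite.

Let $s_i=(S_i-\mathbb ES_i)/\mu_i^2$. Apply the matrix to $(s_p,-s_q)$ and take expectations:
$$\Sigma_{pp}+\Sigma_{qq}-2\Sigma_{pq}\ge g\,\mathbb E(s_p-s_q)^2.$$
For argmax heads, substitute $\kappa_{ii}=1-1/\mu_i$. ∎

## C A Lower Bound for Every Test

### C.1 Rows with one uncertain draft

Let the state contain a depth $X\in\{1,\dots,K\}$ and numbers $Y_p,Y_q\in[0,1]$. The pair $(Y_p,Y_q)$ is independent of $X$, and both numbers have mean $m$.

Head $i$ matches surely at depths below $X$. It matches with probability $Y_i$ at depth $X$, and never afterwards. The two heads have the same mean row and are rowwise ordered, with
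$$S_i=X-1+Y_i,\qquad P_i(x)=x^X\big(1-Y_i(1-x)\big).$$

On the circle, $2\operatorname{Re}(1-x)=|1-x|^2$. Hence
$$1-\operatorname{Re}\mathbb E[P_i\overline{P_j}]=(m-\mathbb E[Y_iY_j])\,|1-x|^2.$$
When the heads are aperiodic, Lemma 1 gives
$$k_{ij}=\frac{\mu}{1+\mu W(m-\mathbb E[Y_iY_j])},\qquad W=\oint|\bar A|^{-2}=\sum_jw_j^2\ge1+\bar A_1^2.\tag{11}$$

Now let $X$ be uniform. Then $\mu=(K+1)/2+m$ and $\bar A_1=(K-1+m)/K$. Put $Q_n(x)=\sum_{k<n}(1-k/n)x^k$. Nonnegativity of the Fejér kernel gives $\operatorname{Re}Q_n\ge1/2$ on the circle. Since
$$\bar A=(1-m)Q_K+m\,\frac{(K+1)Q_{K+1}-1}{K},$$
we obtain
$$\gamma\ge\frac12-\frac m{2K}\ge\frac38\qquad(K\ge2,\ m\le1/2).\tag{12}$$

### C.2 The two hard pairs

For a tied pair with $\sigma>0$ and $\operatorname{Var}(S_p)>0$, define
$$\rho_*=\frac{\mu^4}{\sigma^2}\Big(\Sigma_{qq}-\frac{\Sigma_{pq}^2}{\Sigma_{pp}}\Big)\ \ge\ \frac{\operatorname{Var}(S_q)}{\sigma^2}\Big(k_{qq}-\frac{k_{pq}^2}{k_{pp}}\Big).\tag{13}$$
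The inequality is Cauchy–Schwarz for $\operatorname{Cov}(S_p,S_q)$.

Take $X$ uniform and $Y_p$ a fair bit. Fix a small $\epsilon>0$ and put $y=\mu W\epsilon$. In both constructions below, $m=1/2$, $k_{pp}=\mu=(K+2)/2$ and $k_{pq}=\mu/(1+y/2)$. Also $\operatorname{Var}(S_q)\to(K^2+2)/12$ as $\epsilon\to0$.

**Sampled pair.** Let $Y_q=\epsilon+(1-2\epsilon)Y_p$. Then $\sigma^2=\epsilon^2$ and $k_{qq}\ge\mu/(1+y)$. Hence
$$k_{qq}-\frac{k_{pq}^2}{k_{pp}}\ge\frac{\mu y^2}{4(1+y)(1+y/2)^2},$$
and
$$\liminf_{\epsilon\to0}\rho_*\ge\frac{(K^2+2)(K+2)^3W^2}{384}.$$

**Argmax pair.** Let $Y_q$ be $Y_p$ flipped independently with probability $\epsilon$, with the flip part of the state. Then $\sigma^2=\epsilon$ and $k_{qq}=\mu$. Hence
$$k_{qq}-\frac{k_{pq}^2}{k_{pp}}=\frac{\mu y(1+y/4)}{(1+y/2)^2},\tag{14}$$
and
$$\liminf_{\epsilon\to0}\rho_*\ge\frac{(K^2+2)(K+2)^2W}{48}.$$

These limits strictly exceed $K^5/384$ and $K^4/48$. At $K=4$ we have $W\ge113/64$, so they exceed $31$ and $23$. Fix $\epsilon$ small enough to retain these strict inequalities.

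### C.3 Proof of Theorem 3

**Adding rare states.** Mix the preceding state law with two new kinds of state, each of probability $\tau/2$.

- In a *zero state*, neither head matches any draft.
- In a *probe state*, only the first draft can match. It does so with probabilities $T_p,T_q$, which are part of the state. They are independent and uniform on $[0,1]$ for the sampled pair, and on $\{0,1\}$ for the argmax pair.

The pair remains tied and rowwise ordered, and the argmax pair remains argmax. The margin and $\rho_*$ are continuous at $\tau=0$. By (12), we can fix $\tau>0$ that preserves the lower bounds on $\rho_*$ and leaves margin at least $1/3$.

On the finitely many original states, the functions $1,S_p,S_q$ are linearly independent. Choose $h$, supported on those states, with
$$\mathbb Eh=0,\qquad\mathbb E[hS_p]=0,\qquad\mathbb E[hS_q]=\sigma.$$

The Gaussian limits in (10) then have means $\mp\delta$, where $\delta=(0,t\sigma/\mu^2)$. Their covariance is nonsingular, and $\delta^\top\Sigma^{-1}\delta=t^2/\rho_*$. By the Neyman–Pearson lemma, the least average error from $N$ observations of these Gaussians is $\Phi(-t\sqrt{N/\rho_*})$.

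It remains to show that the observations converge in total variation.

**Isolating independent noise.** Split the anchors into blocks of length $K+2$. Mark a block if it consists, in decoding order, of $K$ zero states, one probe state and one zero state.

No call advances more than $K+1$ positions. So every trace visits the probe of a marked block. From there, head $i$ reaches the anchor after the block in $2-T_i$ expected calls. Thus
$$V_i=U_i-\sum_{\text{marked probes}}T_i,$$
where $U_i$ does not depend on the marked probe values.

The score vanishes on the new states. Under either $\mathbb P_\pm$, the marked probe values therefore remain independent and uniform, given everything else. Their number is at least $cM$ with probability tending to one, for some $c>0$.

In the argmax case, add an independent uniform variable on $[0,1)$ to each observed integer. This loses no information and does not change (10).

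**Smoothing.** A sum of $n$ uniform variables on $[0,1]$ has a unimodal density bounded by $C/\sqrt n$. The same holds for a $\operatorname{Bin}(n,1/2)$ variable plus one uniform variable. Shifting such a law by $v$ changes it by at most $C|v|/\sqrt n$ in total variation.

Let $\mathbf V_M$ be the normalized observation in (10). Conditioning on everything except the marked probe values and the added uniforms gives
$$d_{\rm TV}(\mathbf V_M,\mathbf V_M+v)\le C'\|v\|+o(1),$$
uniformly in $v\in\mathbb R^2$.

Let $\mathbf U_\eta$ be independent and uniform on $[0,\eta]^2$, and let $\mathbf G$ be the Gaussian limit. The density of $\mathbf V_M+\mathbf U_\eta$ at a point is $\eta^{-2}$ times the probability that $\mathbf V_M$ lies in a square. It converges pointwise by (10), and hence in $L^1$ by Scheffé's lemma. Therefore
$$\limsup_M d_{\rm TV}(\mathbf V_M,\mathbf G)\le2C'\eta+d_{\rm TV}(\mathbf G+\mathbf U_\eta,\mathbf G).$$

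Let $\eta\to0$. Convergence in total variation passes to $N$ independent copies, which proves the theorem. ∎

## D The Matching Upper Bound

*Proof of Theorem 4.* **Distance between rows.** Ordering gives $|A_p(x)-A_q(x)|\le|S_p-S_q|$ on the circle. We have
$$R_p-R_q=\frac{(A_p-A_q)-\mathbb E(A_p-A_q)}{\bar A_p}+R_q\,\frac{\bar A_q-\bar A_p}{\bar A_p}.$$
In the norm defined by (1), each term is at most $\sigma/\gamma$. Thus $\Delta:=\|R_p-R_q\|\le2\sigma/\gamma$.

**Distance between kernels.** Put $\alpha=1-\kappa_{pp}$ and $\beta=1-\kappa_{qq}$. Both are at least $1/\mu$, and $|\alpha-\beta|\le2\Delta$. Also $2(1-\kappa_{pq})=\alpha+\beta+\Delta^2$. Hence
$$\begin{aligned}
d^2:=k_{pp}+k_{qq}-2k_{pq}
&=\frac1\alpha+\frac1\beta-\frac4{\alpha+\beta+\Delta^2}\\
&\le\frac{(\alpha-\beta)^2}{\alpha\beta(\alpha+\beta)}+\frac{4\Delta^2}{(\alpha+\beta)^2}
\le(2\mu^3+\mu^2)\Delta^2.
\end{aligned}$$
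For tied argmax heads, $\alpha=\beta$, so $d^2\le\mu^2\Delta^2$.

**The ratio.** By Appendix B, $(k_{ij})$ is positive semidefinite. Let $(G_p,G_q)$ be a centered Gaussian vector with this covariance, independent of the state. Write $\tilde S=S-\mathbb ES$. Then
$$\rho\sigma^2=\mathbb E(\tilde S_pG_p-\tilde S_qG_q)^2\le2\sigma^2k_{pp}+2\operatorname{Var}(S_q)\,d^2.$$
Now $k_{pp}\le\mu$ and $\operatorname{Var}(S_q)\le K(\mu-1)$. This gives
$$\rho\le2\mu+24K(\mu-1)\mu^3/\gamma^2,$$
and $\rho\le2\mu+8K(\mu-1)\mu^2/\gamma^2$ for argmax heads. The minimum modulus principle gives $\gamma\le\bar A(0)=1$. Both stated bounds follow.

**The margin is needed.** In Appendix C.1, take $K=4$ and $X$ uniform on $\{2,4\}$. Let $Y_p,Y_q$ be bits of mean $m\in(0,1)$ that disagree with probability $\epsilon$. These heads are aperiodic.

By definition, $\rho\ge\rho_*$. Equations (13) and (14) give $\liminf_{\epsilon\to0}\rho\ge\mu^2W$, because $\operatorname{Var}(S_q)\ge1$. At $m=0$, the mean row vanishes at $x=-1$. Fatou's lemma therefore gives $W\to\infty$ as $m\to0$.

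**The ordering is needed.** With probability $1/2$, give the heads survival entries $(A_1,A_2)=(1,0)$ and $(1/2,1/2)$, with all later entries zero. Otherwise use a zero state. Both heads are aperiodic, and $S_p=S_q$.

The local variance is zero. The work variance is $\operatorname{Var}(S_p)\,d^2/\mu^4$, which is positive because $R_p\ne R_q$. Mix in any tied pair with $\sigma>0$, with weight tending to zero. The margins stay bounded below and $\rho\to\infty$. ∎

## E Exact Training

### E.1 The population identity

Formula (5) and the martingale property do not require aperiodicity. The sequence $u_s$ has generating function $1/((1-x)\bar A(x))$. For geometric lengths,
$$\mathbb EV=\sum_{s\ge0}z^su_s=\frac\ell{\bar A(z)},$$
$$\mathbb E(M+L)=\sum_{a\ge0}\sum_{k=0}^K\bar A_k\Pr(M>a+k)=\ell\,\bar A(z).$$
Multiplying proves (3).

### E.2 Gradient variance

Dots denote derivatives at $\theta=0$.

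**Lemma 2 (Variance of the exact gradient).** *Suppose the rows are smooth in $\theta$ with uniformly bounded derivatives, the head at zero is aperiodic, and $\mathbb E\dot A=0$. Put $\lambda=1/(1-\|R\|^2)$ and $b=\langle R,\dot R\rangle$. For deterministic $M$, we have $\mathbb E\dot V=0$ and $\mathbb E\dot V^2/M\to v_2/\mu^2$, where*
$$v_0=\lambda\,\mathbb Er^2,\qquad v_1=\lambda\big(\mathbb E[r\dot r]+bv_0\big),\qquad v_2=\lambda\big(\mathbb E\dot r^2+\|\dot R\|^2v_0+2bv_1\big).$$

*Proof.* The mean row has zero derivative, so $\dot u_s=0$ and $\dot R=\dot A/\bar A$. Differentiating (5) gives
$$\dot\xi_n=-\sum_{j=1}^{n-1}\dot R_{n,j}(1+\xi_{n-j})-\sum_{j=1}^{n-1}R_{n,j}\dot\xi_{n-j},\qquad \dot V=\sum_{n=1}^Mu_{M-n}\dot\xi_n.$$
The $\dot\xi_n$ are martingale differences.

Apply (6) and (7) successively to $\mathbb E\xi_n^2$, $\mathbb E[\xi_n\dot\xi_n]$ and $\mathbb E\dot\xi_n^2$. Their limits are $v_0$, $v_1$ and $v_2$. Finally, $\mathbb E\dot V^2=\sum_nu_{M-n}^2\,\mathbb E\dot\xi_n^2$, and $u_s\to1/\mu$. ∎

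### E.3 Proof of Theorem 5

**The family.** Let $F(s)=1/(1+e^{-s})$ and fix $c>2$. Use Appendix C.1 with $X$ uniform and, independently of $X$,
$$Y_\theta=\begin{cases}F(\theta-c)&\text{with probability }2/3,\\ F(c-2\theta)&\text{with probability }1/3.\end{cases}$$
Its mean $m(\theta)$ satisfies
$$m'(\theta)=\tfrac23\big[F'(\theta-c)-F'(2\theta-c)\big].$$
The function $F'$ is strictly increasing on the negative axis. So $m$ has its unique maximum on $[-1,1]$ at zero, with $m'(0)=0$ and $m''(0)<0$.

The mean row is affine in $m$, and $\bar A(z)$ is strictly increasing in $m$. Both population objectives therefore have a unique, nondegenerate optimum at zero. Also $\mathbb E\dot A=0$.

**Large samples.** We use the standard limit theorem for M-estimators (van der Vaart, 1998, Theorems 5.7 and 5.23). Let a loss $f_\theta$ on a compact interval be smooth, with square-integrable envelopes for it and its first three derivatives. Suppose its mean has a unique nondegenerate interior minimum at zero. Then its empirical minimizer satisfies
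$$\sqrt N\,\hat\theta\Rightarrow\mathcal N\big(0,\ \mathbb E\dot f^2/(\mathbb E\ddot f)^2\big).$$

Here $V$ and $L$ are multiaffine in the $M$ uncertain probabilities and bounded by $KM$ on the unit cube. Their derivatives in $\theta$ are thus bounded by polynomials in $M$, which has all moments. The theorem applies to $V$ and to $-L$.

Taylor expansion of $\mathcal E$ gives both chi-squared limits. By Appendix E.1, $\mathbb E\ddot V=-\mathbb E\ddot L/\bar A(z)^2$. Therefore
$$\frac{c_{\rm work}}{c_{\rm loc}}=\bar A(z)^4\,\frac{\mathbb E\dot V^2}{\mathbb E\dot L^2}.$$

Given $M$, we have $\mathbb E\dot L^2=M\,\mathbb E\dot S^2+O(1)$. Lemma 2 gives $\mathbb E\dot V^2=Mv_2/\mu^2+o(M)$. Averaging over $M$ yields
$$\lim_{\ell\to\infty}\frac{c_{\rm work}}{c_{\rm loc}}=\frac{\mu^2v_2}{\mathbb E\dot S^2}.\tag{15}$$

**Evaluating the ratio.** We have $\dot A=\dot Yx^X$ and $\mathbb E\dot Y=0$. Independence from $X$ gives $\mathbb E[A\overline{\dot A}]=\mathbb E[Y\dot Y]$ on the circle. Hence
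$$b=W\,\mathbb E[Y\dot Y],\qquad\|\dot R\|^2=W\,\mathbb E\dot Y^2,\qquad \mu^2\,\mathbb E[r\dot r]=\mathbb E[Y\dot Y].$$

Put $\epsilon=F(-c)$ and $\nu=\epsilon(1-\epsilon)$. Then $\mathbb E\dot Y^2=2\nu^2$ and $\mathbb E[Y\dot Y]=-\frac23\nu(1-2\epsilon)$. Substituting into Lemma 2 shows that (15) equals
$$\lambda\,\big(1+\lambda W\operatorname{Var}S\big)\Big(1+\tfrac49\lambda W(1-2\epsilon)^2\Big).\tag{16}$$
By (11), $\lambda=\mu/(1+\mu W\nu)$. As $c\to\infty$,
$$\lambda\to\frac{K+1}2+\frac13,\qquad\operatorname{Var}S\to\frac{K^2-1}{12}+\frac29.$$

Since $W\ge1$, the limit of (16) strictly exceeds
$$\frac49\Big(\frac K2\Big)^3\frac{K^2}{12}=\frac{K^5}{216}.$$
At $K=4$, the limiting values are $\lambda=17/6$, $\operatorname{Var}S=53/36$ and $W\ge61/36$. Expression (16) then exceeds $71$. Fix a finite $c$ that preserves these strict inequalities.

**Finite logits.** Replace the match probabilities at depths below $X$ by $1-\zeta$, and those above $X$ by $\zeta$. The mean row is still affine in $m(\theta)$, and $\bar A(z)$ is still strictly increasing in it. So the optimum, the identity $\mathbb E\dot A=0$ and the derivation of (15) are unchanged.

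By (12) and Lemma 2, the right side of (15) is continuous at $\zeta=0$. Choose a small $\zeta>0$, and then take $\ell$ sufficiently large. All logits are now finite and affine in $\theta$, and the stated bounds hold. ∎
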